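# Stacks of Conditional Restricted Boltzmann Machines Collapse to Depth Three at Polynomial Cost in Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stack of conditional restricted Boltzmann machines, each machine is normalized separately and passes its output to the next. We prove that every stack with $N$ binary units, of any depth and with arbitrary real weights, can be approximated arbitrarily well by a stack of three machines with $N^{O(1)}$ units. The number of units does not depend on the accuracy, although the weights may be exponentially large. The same holds for every feedforward composition of general Boltzmann machines. More generally, depth can be exchanged for the logarithm of the weights, in both directions, at polynomial cost in width. Unless the polynomial hierarchy collapses, three machines cannot be simulated at polynomial size and exponentially small error by two, or by one deep Boltzmann machine. We also characterize the deterministic policies of polynomial-size stacks of depth at least two. For weight bounds that are at least polynomial, depth times log-weight equals, up to constant factors, the number of adaptive NP queries available to a nonuniform polynomial-time algorithm.

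## 1 Introduction

A restricted Boltzmann machine is an undirected network in which a visible layer interacts with a hidden layer (Smolensky 1986). Treating some visible units as inputs gives a conditional restricted Boltzmann machine (CRBM). For a single machine there are results on universal approximation (Younes 1996; Le Roux and Bengio 2008; Montúfar et al. 2015), on compact representation (Martens et al. 2013), and on the hardness of sampling (Long and Servedio 2010).

Many applications use several machines in sequence. Temporal models feed the output of a CRBM back to its input (Taylor et al. 2007). Deep belief networks follow an undirected machine by directed layers (Hinton et al. 2006). Recent hardware proposals chain conditional Boltzmann machines as denoising steps (Jelinčič et al. 2025). Montúfar et al. (2015) close their study of CRBMs by asking about the expressive power of stacks of CRBMs, and of CRBMs combined with feedforward networks.

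Depth is fairly well understood when the whole network has one normalization constant. Deep Boltzmann machines are more efficient than restricted ones under standard complexity assumptions, and two hidden layers already give maximal efficiency among spin models (Gao and Duan 2017; Reinhart and De les Coves 2026). In certain parameter regions they behave like feedforward networks (Montúfar 2015). Lin et al. (2021) compare local and global normalization for sequence models whose local normalizers are easy to compute. These results do not cover stacks. Each machine in a stack divides by a partition function that depends on its input and is in general #P-hard to evaluate, so the energies of the machines cannot simply be added.

We consider four questions.

1. How much depth is needed to simulate an arbitrary stack with polynomially many units?
2. How does this depend on the size of the weights?
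3. Can one global normalization replace the separate ones?
4. Which conditional distributions have compact stacks?

The answer to the first is that three machines suffice. One fixed architecture of polynomial size contains all stacks of a given size in its closure. For the second, we show that depth and log-weight can be traded against each other, with their product preserved up to a constant factor once the weights are at least polynomial. The answer to the third is negative at exponentially small error, unless the polynomial hierarchy collapses. For the fourth, we obtain characterizations in terms of algorithms with an NP oracle.

The proofs use classical ideas from complexity theory. These are counting and sampling with an NP oracle (Stockmeyer 1985; Jerrum et al. 1986; Bellare et al. 2000) and the encoding of oracle answers in an optimization problem (Krentel 1988). Used directly, they give networks that grow as the error tends to zero, because real weights are rounded and the samplers sometimes fail. Our main technical contribution is a simulation of bounded size that has neither error. It confines all failures to an event that does not depend on the input, and then restores the missing probability exactly, for all layers at once.

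Section 2 defines the models. Section 3 treats the collapse (Theorem 3), the exchange of depth and weight (Theorem 4), and the lower bound (Theorem 6). Section 4 gives the characterizations (Theorems 7 and 8). Section 5 discusses limitations. All proofs are in the appendices.

## 2 Definitions

We write $\Delta_{k,n}$ for the set of conditional distributions of $y\in\{0,1\}^n$ given $x\in\{0,1\}^k$, allowing $k=0$. Two of them are *within* $\varepsilon$ if their total variation distance is at most $\varepsilon$ for every input. Throughout, $0<\varepsilon\le1$, $\log$ is to base two, and $[T]=\{1,\dots,T\}$.

**Definition 1.** A CRBM with $m$ hidden units represents a conditional distribution
$$p(y|x)\propto\sum_{z\in\{0,1\}^m}\exp\big(z^\top Vx+z^\top Wy+b^\top y+c^\top z\big).$$
A *stack* of depth $L$ consists of CRBMs $p_1,\dots,p_L$ and represents
$$p(y_L|y_0)=\sum_{y_1,\dots,y_{L-1}}\ \prod_{l=1}^L p_l(y_l|y_{l-1}).$$
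Its *size* is the total number of units, its *width* is the largest number of units in one layer, and its *weight* is the largest absolute value of an interaction weight or bias. The set of elements of $\Delta_{k,n}$ represented by stacks of depth $L$ and width at most $M$ is denoted $\operatorname{Stack}_{k,n}(L,M)$.

Units with zero weights have no effect, so $\operatorname{Stack}_{k,n}(L,M)$ is the model of a single architecture. Our simulations apply to a larger class of networks.

**Definition 2.** A *cascade* of depth $L$ has input units $x$ and nonempty blocks of binary units $v_1,\dots,v_L$, with distribution
$$P(v|x)=\prod_{l=1}^L p_l(v_l|x,v_{<l}),\qquad p_l(v_l|x,v_{<l})\propto\exp H_l(x,v_1,\dots,v_l).$$
Each $H_l$ is a real multilinear polynomial of degree at most two without constant term. The output is a designated set of non-input units. The size is the total number of units, and the weight is the largest absolute value of a coefficient.

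Every stack is a cascade of the same depth, size and weight. A cascade of depth one is a conditional Boltzmann machine with arbitrary connections, which includes deep Boltzmann machines. Sigmoid belief networks, deep belief networks, and CRBMs with feedback run for finitely many steps are also cascades. Feedforward threshold units arise as limits. We always assume size $N\ge2$ and a weight bound $B\ge1$.

## 3 Depth of Stacks

We first bound the depth needed to simulate a cascade, then account for the weights, and finally ask whether the depth can be reduced further.

### 3.1 Collapse to Three Machines

**Theorem 3.** *There is an absolute constant $C$ such that every element of $\Delta_{k,n}$ represented by a cascade of size $N$, of any depth and weight, lies in the closure of $\operatorname{Stack}_{k,n}(3,N^C)$.*

The theorem is an inclusion between the closures of two finite-dimensional models, so it also covers limits of cascades. Only the parameters change as the accuracy increases.

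Two of the three machines are very simple. The first appends independent biased bits to the input, and the third discards some units. Thus one CRBM with noise inputs and unobserved outputs can replace any feedforward composition of Boltzmann machines.

### 3.2 Exchanging Depth and Weight

Theorem 3 is the case $d=1$ of the following result.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $p$ be represented by a cascade of size $N$, depth $L$ and weight at most $B$, and put*
$$\lambda=\min\{\log(NB),\,N^3\}.$$
*For every integer $d\ge1$ and every $\varepsilon$, some stack of depth $d+2$, width at most $N^C$, and weight at most*
$$N^C\,2^{CL\lambda/d}\,\log(2d/\varepsilon)$$
*is within $\varepsilon$ of $p$.*

Here $d$ may be smaller or larger than $L$. Taking $d=1$ and $d=N^4\ge L\lambda$ gives the two extremes.

**Corollary 5.** *A cascade of size $N$, depth $L$ and weight at most $B$ is within $\varepsilon$ of each of the following stacks of width $N^{O(1)}$:*

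- *one of depth three and weight $(NB)^{O(L)}\log(2/\varepsilon)$;*
- *one of depth $N^4+2$ and weight $N^{O(1)}\log(2/\varepsilon)$, however large $B$ is.*

In particular, for errors down to $2^{-N^{O(1)}}$, any constant depth collapses to three while polynomial weights remain polynomial.

### 3.3 Necessity of the Third Machine

Fix a standard encoding of Boolean formulas $\Phi_x(a,a')$ by strings $x\in\{0,1\}^k$, with variables among $a,a'\in\{0,1\}^k$. Malformed strings encode the constant false. Define $p_k\in\Delta_{k,1}$ by
$$p_k(1|x)=2^{-k}\,\big|\{a:\ \Phi_x(a,a')\text{ holds for all }a'\}\big|.$$
Let $\tilde p_k(x,y)=2^{-k}p_k(y|x)$ be the joint distribution with uniform input.

**Theorem 6.** *Both $p_k$ and $\tilde p_k$ are within $\varepsilon$ of stacks of depth three, size $k^{O(1)}$ and weight $k^{O(1)}\log(2/\varepsilon)$. Suppose that one of the following holds for all large $k$, with $k^{O(1)}$ units and arbitrary real weights:*

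- *$p_k$ is within $8^{-k}$ of a stack of depth two;*
- *$p_k$ is within $8^{-k}$ of a conditional Boltzmann machine;*
- *$\tilde p_k$ is within $8^{-k}$ of the visible distribution of a Boltzmann machine.*

*Then $\Sigma_2^p\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$, and the polynomial hierarchy collapses to its third level.*

If the hierarchy does not collapse, the depth in Theorem 3 is therefore optimal. At this accuracy, separate normalization is then strictly more efficient than global normalization. Some assumption is needed here: we show in Appendix E that if $\mathrm{NP}\subseteq\mathrm{P}/\mathrm{poly}$, then depth two suffices with $(N+\log(1/\varepsilon))^{O(1)}$ units.

## 4 Conditional Distributions with Compact Representations

We now consider sequences of targets indexed by the input length $k$, with $k^{O(1)}$ outputs. An *oracle algorithm* is a polynomial-time algorithm with an oracle for satisfiability and an advice string of polynomial length that depends only on $k$.

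### 4.1 Stochastic Policies

**Theorem 7.** *Let $\varepsilon_k\ge2^{-k^{O(1)}}$. A sequence of conditional distributions is within $O(\varepsilon_k)$ of polynomial-size stacks if and only if it is within $O(\varepsilon_k)$ of the output distributions of an oracle algorithm with fair random bits.*

### 4.2 Deterministic Policies

For deterministic policies the noise layer can be omitted, and the product in Theorem 4 has a direct interpretation.

**Theorem 8.** *Let $L=L(k)\ge2$ and $B=B(k)\ge k$ satisfy $L\log B\le k^{O(1)}$. For functions $f_k$ on $\{0,1\}^k$ with $k^{O(1)}$ output bits, the following are equivalent.*

1. *Stacks of polynomial size, depth $L$ and weight $B^{O(1)}$ output $f_k(x)$ with probability at least $2/3$ for every $x$.*
2. *An oracle algorithm computes the $i$-th bit of $f_k(x)$ from $(x,i)$ with $O(L\log B)$ adaptive queries.*

With polynomial weights and one output, constant depth at least two thus gives $\mathrm{P}^{\mathrm{NP}[\log]}/\mathrm{poly}$, the class defined by logarithmically many queries. Polynomial depth gives $\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$. Whether these classes differ is a well-known open problem, and it decides whether Theorem 3 needs large weights.

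**Corollary 9.** *The following are equivalent.*

1. *Every cascade of size $N$ is within every $\varepsilon$ of a stack of depth three, size $N^{O(1)}$ and weight $N^{O(1)}\log(2/\varepsilon)$.*
2. *Every stack of size $N$ and weight at most $N$ is within $1/6$ of a stack of depth three with size and weight $N^{O(1)}$.*
3. *$\mathrm{P}^{\mathrm{NP}}\subseteq\mathrm{P}^{\mathrm{NP}[\log]}/\mathrm{poly}$.*

## 5 Conclusion

With unrestricted weights, and up to polynomial changes in size, stacks of CRBMs gain nothing beyond depth three. Adding binary feedforward networks, lateral connections, or polynomially many rounds of feedback does not change this. With bounded weights, additional machines serve the same purpose as additional digits in the weights.

These results concern the equilibrium distributions that define the models. Gibbs sampling in the constructed machines need not mix rapidly, so deep stacks may still be much easier to sample and train. We have not optimized the exponent $C$, and we do not cover recurrent models with real-valued states. The lower bound is conditional and uses exponentially small error. It remains open whether three machines are more efficient than two at constant error when there are many outputs.

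## Appendix A. Details on Circuits and Scores

Circuits have NOT gates, two-input AND gates, and constants. The size counts inputs and gates, and the outputs are distinct gates. A *coin* is a random bit with a fixed real bias, and distinct coins are independent. A distribution supported on $t$ strings can be generated from $t-1$ coins: return the first string whose coin shows one, or the last string if there is none.

We begin with a quantitative form of the idea of using one hidden unit per interaction (Younes 1996; Montúfar et al. 2015).

**Lemma 10.** *Let $H(u,y)$ be multilinear of degree at most two, with $m$ quadratic monomials and with absolute coefficients summing to $h$. Then $p(y|u)\propto e^{H(u,y)}$ is represented by a CRBM with at most $m$ hidden units and weight $O(h+m)$.*

**Proof.** For bits $a,a'$ and $\tau\ge0$, checking the four values gives
$$\ln(1+e^{\tau(a+a'-1)})=2\ln\cosh(\tau/2)\,aa'+\text{affine terms},$$
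$$\ln(1+e^{\tau(a-a')})=-2\ln\cosh(\tau/2)\,aa'+\text{affine terms}.$$
The linear coefficients are at most $\tau$ in absolute value. Hence one hidden unit with $\tau\le|J|+2$ produces any monomial $Jaa'$. The output biases correct the linear terms in $y$. Terms depending only on $u$ cancel in the normalization. ∎

The next lemma uses standard gate penalties (see Biamonte 2008).

**Lemma 11.** *Let a circuit of size $S$ compute a string $g(u,w)$ and a $q$-bit nonnegative integer $\sigma(u,w)$, called the score. Let $M_u$ be the set of maximizers of $\sigma(u,\cdot)$, and let $\mu$ be a product distribution of $w$. For every $\varepsilon$ there is a CRBM with $O(S)$ units and weight $O(2^qS^2\log(2/\varepsilon))$ with the following property. On each input $u$ with $\mu(M_u)\ge2^{-S}$, a designated set of its outputs is within $\varepsilon$ of the law of $g(u,w)$ for $w\sim\mu(\cdot|M_u)$.*

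**Proof.** Move each bias of $\mu$ to the nearest point of $[\eta,1-\eta]$, where $\eta=\varepsilon2^{-S-2}/S$. The resulting distribution $\mu'$ is within $\varepsilon2^{-S-2}$ of $\mu$. Hence $\mu'(M_u)\ge2^{-S-1}$, and the two distributions conditioned on $M_u$ are within $\varepsilon/2$.

The outputs of the CRBM are $w$ and a vector $t$ with one bit per gate. A gate with value $t_j$ receives the penalty
$$aa'-2(a+a')t_j+3t_j\quad\text{for }\operatorname{AND}(a,a'),\qquad 2at_j-a-t_j+1\quad\text{for }\operatorname{NOT}(a).$$
A constant gate receives $t_j$ or $1-t_j$. Each penalty is zero if the gate is correct and at least one otherwise. Let $\Pi(u,w,t)$ be their sum, and let $\tilde\sigma(t)$ be the linear function that reads the score from $t$. Apply Lemma 10 to
$$H=\beta\big(\tilde\sigma(t)-2^q\Pi(u,w,t)\big)+\ln\mu'(w),\qquad\beta=\ln(2^{2S+2}/\varepsilon).$$

Let $\sigma^*$ be the maximal score. The bracket equals $\sigma^*$ if $w\in M_u$ and all gates are correct, and is at most $\sigma^*-1$ otherwise. Configurations of the first kind have total mass at least $e^{\beta\sigma^*}2^{-S-1}$, and among them $w$ has law $\mu'(\cdot|M_u)$. The others have total mass at most $e^{\beta(\sigma^*-1)}2^S$, and so probability at most $\varepsilon/2$. Finally, $H$ has $O(S)$ monomials, whose absolute coefficients sum to $O(2^qS^2\log(2/\varepsilon))$. ∎

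**Definition 12.** A function $f$ on a set of binary strings of equal length has *cost* $(S,q)$ if a circuit of size at most $S$ computes a score $\sigma(u,w)$ of at most $q$ bits and a string $g(u,w)$ such that $g(u,w)=f(u)$ whenever $u$ is in the domain and $w$ maximizes $\sigma(u,\cdot)$.

Ordinary circuits have $q=0$. Items 3 and 4 below follow Krentel (1988).

**Lemma 13.**

1. *When functions are composed, their sizes and score lengths add.*
2. *A tuple of $T$ functions of cost $(S,q)$ has cost $((TS)^{O(1)},\,q+\lceil\log T\rceil)$.*
3. *Given its circuit, each bit of a function of cost $(S,q)$ can be computed in time $S^{O(1)}$ with $q+1$ adaptive NP queries.*
4. *A function computed in time $t$, with advice and $q$ adaptive satisfiability queries, has cost $(t^{O(1)},q)$.*

**Proof.** (1) Use the score $2^{q_2}\sigma_1(u,w_1)+\sigma_2(g_1(u,w_1),w_2)$. At a maximizer, $w_1$ maximizes $\sigma_1$. Hence $g_1=f_1(u)$, and $w_2$ maximizes $\sigma_2(f_1(u),\cdot)$.

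(2) Use separate variables $w_i$ and add the scores.

(3) Find the maximal score by binary search. Then ask whether some $w$ attains it with the given output bit equal to one.

(4) Let $w=(w_1,\dots,w_q)$. Run the algorithm for at most $t$ steps, answering the $i$-th query affirmatively exactly when $w_i$ satisfies it. The score is the string of answers, padded with zeros, with the first answer most significant. The true string is attainable. Any other attainable string first differs from it by a zero in place of a one, and is therefore smaller. ∎

**Lemma 14.** *Let $f$ have cost $(S,q)$. Suppose a circuit of size $S$ reads $f(u)$ and some coins, produces a string $y$, and accepts with probability at least $2^{-S}$. Let $p(y|u)$ be the law of $y$ conditioned on acceptance. For all $d\ge1$ and $\varepsilon$, some stack of depth $d+1$, width $S^{O(1)}$ and weight $2^{q/d}S^{O(1)}\log(2d/\varepsilon)$ is within $\varepsilon$ of $p$ on the domain of $f$.*

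**Proof.** Divide the digits of $\sigma$, starting with the most significant, into $d$ groups of at most $\lceil q/d\rceil$ digits. Empty groups are allowed. Let $\pi_i$ consist of the first $i$ groups of the maximal score.

Step $i$ receives $(u,\pi_{i-1})$. If $\sigma(u,w)$ begins with $\pi_{i-1}$, let $\sigma_i(w)$ be one plus the value of its $i$-th group. Otherwise let $\sigma_i(w)=0$. The maximizers of $\sigma_i$ are the $w$ whose score begins with $\pi_i$. For $i<d$, Lemma 11 with uniform $w$ therefore gives a machine that outputs $(u,\pi_i)$.

In step $d$, append the coins $\zeta$ to $w$ and run the accepting circuit on $(g(u,w),\zeta)$. Use the score $2\sigma_d+\mathbf 1[\text{accept}]$. Its maximizers are the pairs in which $w$ maximizes $\sigma$ and $\zeta$ is accepted on $f(u)$. With $w$ uniform, this product set has measure at least $2^{-2S}$. After padding the circuit to size at least $2S$, Lemma 11 produces $y$ with the required law.

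A last machine copies the designated outputs $y$ to its own outputs $y'$, by Lemma 10 with $H=\beta\sum_i(2y_i-1)y'_i$. Each bit is wrong with probability at most $e^{-\beta}$. Allow error $\varepsilon/(d+1)$ in each machine. The errors add, and every score has at most $\lceil q/d\rceil+2$ bits. ∎

## Appendix B. Details on Sampling One Block

### B.1 Real Weights and Hashing

The first part of the next lemma is a familiar rounding statement (compare Frank and Tardos 1987). The second part lets us use real weights without rounding error.

**Lemma 15.** *Let $\theta\in\mathbb R^D$, $s\ge1$, and $\mathcal A=\{a\in\mathbb Z^D:\|a\|_\infty\le2^s\}$.*

1. *Some $\rho\in\mathbb Z^D$ with entries of $O(D(s+\log D))$ bits satisfies $\operatorname{sgn}(\rho^\top a)=\operatorname{sgn}(\theta^\top a)$ for all $a\in\mathcal A$.*
2. *Some circuit of size $(D+s)^{O(1)}$, with coins whose biases do not depend on $a$, outputs one with probability exactly $2^{-\theta^\top a}$ on every $a\in\mathcal A$ with $\theta^\top a\ge0$.*

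**Proof.** Consider the cone
$$\{\rho\in\mathbb R^D:\ \rho^\top a\ge0\text{ for all }a\in\mathcal A\text{ with }\theta^\top a\ge0\}.$$
It contains $\theta$. It lies in an orthant, because $\mathcal A$ contains the signed unit vectors, so it is generated by its extreme rays. By Cramer's rule each of these is spanned by an integer vector with entries at most $D!\,2^{sD}$ in absolute value. Carathéodory's theorem gives $\theta=\sum_it_i\rho_i$, with at most $D$ such vectors $\rho_i$ and all $t_i>0$.

If $\theta^\top a\ge0$, then all $\rho_i^\top a$ are nonnegative integers, and they all vanish exactly when $\theta^\top a=0$. Applying this also to $-a$ proves item 1 with $\rho=\sum_i\rho_i$.

For item 2, take a coin of bias $2^{-t_i2^j}$ for each $i$ and each binary position $j$. Output the conjunction of those coins $(i,j)$ for which digit $j$ of $\rho_i^\top a$ is one. This equals one with probability $\prod_i2^{-t_i\rho_i^\top a}=2^{-\theta^\top a}$. ∎

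The next lemma is the method of Bellare et al. (2000), with the hash function fixed in advance and the score length recorded. The symbol $\bot$ denotes failure.

**Lemma 16.** *Let $\Omega_u\subseteq\{0,1\}^t$ be nonempty sets such that one circuit of size $S\ge2$ decides membership given $u$. Let $r$ be the power of two with $2S\le r<4S$. There are two functions of cost $(S^{O(1)},O(\log S))$:*

- *an integer $\ell(u)$ with $|\Omega_u|/r<2^{\ell(u)}<2|\Omega_u|$;*
- *a function of $u$ and fair coins that returns each element of $\Omega_u$ with probability $2^{-\ell(u)}/r$, and otherwise returns $\bot$.*

**Proof.** Let $h$ be a random polynomial of degree less than $r$ over the field with $2^t$ elements. An *$\ell$-cell* is a subset of $\Omega_u$ obtained by prescribing the first $\ell$ bits of $h$. The values of $h$ at any $r$ distinct points are independent and uniform. For $\ell_0=\lceil\log|\Omega_u|\rceil$, a given $\ell_0$-cell thus has at least $r$ elements with probability at most
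$$\binom{|\Omega_u|}{r}2^{-\ell_0r}\le\frac1{r!}.$$
There are at most $2^S<r!$ pairs of an input $u$ and an $\ell_0$-cell. Fix $h$ so that all these cells have fewer than $r$ elements.

Let $\ell(u)\le\ell_0$ be the least $\ell$ for which all $\ell$-cells have fewer than $r$ elements. Both inequalities follow. To compute $\ell(u)$, let $w$ consist of an integer $\ell'$ and $r$ strings. Give it score $\ell'+1$ if the strings are distinct elements of one $\ell'$-cell, and zero otherwise. The maximal score is $\ell(u)$.

To sample, use the coins to choose a prefix of length $\ell(u)$ and an index in $[r]$. Let $w$ be a list of fewer than $r$ strings. Its score is one plus its length if it is a strictly increasing list of elements of the chosen cell, and zero otherwise. A maximizer lists the whole cell. Return the entry with the chosen index, or $\bot$ if there is none. ∎

### B.2 An Exact Trial

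Fix one block $v\in\{0,1\}^\nu$ of a cascade as in Theorem 4. Write $u$ for the input together with the earlier blocks, and $p(v|u)$ for the distribution of the block. We call a circuit *small* if its size is $N^{O(1)}$, and a function *cheap* if its cost is $(N^{O(1)},O(\lambda))$. Since $\lambda\ge\log N$, cheap functions are closed under a bounded number of compositions and formations of $N^{O(1)}$-tuples.

**Lemma 17.** *There are numbers $\Delta(u,v)\ge0$ with*
$$p(v|u)\propto2^{-\Delta(u,v)},\qquad\min_v\Delta(u,v)<1,$$
*and a cheap function $e(u)$ with the following property. Given $u$, $e(u)$, $v$ and an integer $0\le j\le4N$, a small circuit decides whether $\Delta(u,v)\ge j$. If so, a small circuit with coins outputs one with probability $2^{j-\Delta(u,v)}$.*

**Proof.** Write $H_l/\ln2=E(u,v)=\theta^\top\phi(u,v)$, where $\phi$ lists the at most $N^2$ monomials. We use Lemma 15 for the vector $(\theta,1)$ with a suitable $s=O(N^3)$.

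Suppose $B\le2^{N^3}$. Since $|E|\le2N^2B$, a small circuit computes $\lceil E(u,v)\rceil$ by binary search with sign tests. After adding a constant, this is a score of $O(\lambda)$ bits. Put $e(u)=\max_v\lceil E(u,v)\rceil$ and $\Delta=e(u)-E(u,v)$.

Suppose instead $B>2^{N^3}$, so that $\lambda=N^3$. Lemma 15, applied to $\theta$ with $s=1$, gives an integer function $\rho^\top\phi(u,v)$ of $O(N^2\log N)$ bits that orders the states as $E$ does. Shift it to be nonnegative, append $v$ to break ties, and use the result as a score. Let $e(u)$ be its unique maximizer, and put $\Delta=E(u,e(u))-E(u,v)$.

In both cases $\Delta-j$ is the inner product of $(\theta,1)$ with an integer vector that a small circuit computes and whose entries have $O(N^3)$ bits. Lemma 15 gives the two circuits. ∎

**Lemma 18.** *There is a cheap function of $u$ and coins, called a trial, that returns each $v$ with probability $\alpha(u)p(v|u)$ and otherwise returns $\bot$. Here $\alpha(u)\ge\gamma$ for all $u$, with $1/\gamma=N^{O(1)}$.*

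**Proof.** Compute $e(u)$. Put $j(v)=\min\{\nu,\lfloor\Delta(u,v)\rfloor\}$ and
$$\Omega_u=\{(v,i):0\le i<2^{\nu-j(v)}\}.$$
A small circuit decides membership given $(u,e(u))$. Draw $(v,i)$ by Lemma 16 and keep $v$ with probability $2^{j(v)-\Delta(u,v)}$. Then $v$ is returned with probability $2^{\nu-\Delta(u,v)}/(r2^\ell)$, which is proportional to $p(v|u)$.

Let $Z=\sum_v2^{\nu-\Delta(u,v)}\ge2^{\nu-1}$. Then $|\Omega_u|\le2Z+2^\nu\le4Z$, and so $2^\ell<8Z$. The success probability $Z/(r2^\ell)$ exceeds $\gamma=1/(8r)$. ∎

### B.3 An Event of Certain Success

The coin outcomes on which a trial succeeds depend on $u$, and so does their total probability. We now rearrange the randomness so that one explicit event guarantees success for every $u$. The covering argument adapts that of Lautemann (1983) to biased coins. The event plays a role like that of regeneration in perfect simulation (Murdoch and Green 1998).

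**Lemma 19.** *For every sufficiently large polynomial $T=T(N)$ there is a cheap function $t(u,\xi,J)$ of $u$, coins $\xi$ and an index $J\in[T]$ such that:*

1. *for uniform $J$ independent of $\xi$, it has the same law as the trial in Lemma 18;*
2. *$t(u,\xi,1)\ne\bot$ for every $u$ and every $\xi$.*

**Proof.** Let the trial use $R$ coins, with biases $\beta_1,\dots,\beta_R$. For $U\in(\mathbb R/\mathbb Z)^R$ put $\chi(U)_j=\mathbf 1[U_j\in[0,\beta_j))$. For uniform $U$, the vector $\chi(U)$ has the law of these coins.

Divide the torus into $Q^R$ cubes of side $1/Q$, where $Q=\lceil4R/\gamma\rceil$. Fix $u$ and a cube, and translate the cube by a uniform random vector. The trial succeeds at a specified corner with probability at least $\gamma$. The function $\chi$ is nonconstant on the translate only if some coordinate interval contains $0$ or $\beta_j$. This has probability at most $2R/Q\le\gamma/2$. So the trial succeeds on the entire translate with probability at least $\gamma/2$.

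Let $T$ satisfy $2^NQ^Re^{-\gamma T/2}<1$. By a union bound there are fixed shifts $s_1,\dots,s_T$ such that, for every $u$ and every $U$, the trial succeeds on at least one row of the table
$$\chi(U+s_1),\ \dots,\ \chi(U+s_T).$$
Column $j$ of this table depends only on $U_j$ and takes at most $2T$ values. A small circuit can therefore generate the table for uniform $U$ exactly from coins $\xi$, by generating its columns independently. Every outcome of $\xi$ gives the table of some $U$.

Run the trial on all $T$ rows and reorder the results stably so that the successes come first. Let $t(u,\xi,J)$ be the $J$-th result. The first result is always a success. For uniform $J$, the reordering does not affect the law of the selected result, and each row has the law of the original coins. ∎

## Appendix C. Details on the Collapse

Approximate samplers can often be made exact by a rare and expensive correction (see Göbel et al. 2024). A network must contain its correction however rarely it is used, so ours has to be small. It guesses the whole trajectory and tests all transitions in parallel.

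**Proposition 20.** *For every cascade as in Theorem 4 there are coins $\xi$, a function $f(x,\xi)$ of cost $(N^{O(1)},O(L\lambda))$, and a small circuit that reads $f(x,\xi)$ and further coins $\zeta$, with the following properties.*

- *For all $x$ and $\xi$, the circuit accepts with probability at least $2^{-2N}$.*
- *If $\xi$ is drawn first, and $\zeta$ is then drawn conditioned on acceptance, the output has law exactly $P(\cdot|x)$.*

**Proof.** *Step 1: seeds.* Use the same $T\ge2$ in Lemma 19 for all blocks, and put $K=2NT$. A seed $\omega_l$ for block $l$ consists of $K$ independent copies of the coins and the uniform index in that lemma. Let $F_l(u,\omega_l)$ be the first success among the $K$ results, or $\bot$ if there is none. This function is cheap. Define
$$p_l^\omega(v_l|u)=\begin{cases}\mathbf 1[v_l=F_l(u,\omega_l)],&F_l(u,\omega_l)\ne\bot,\\ p_l(v_l|u),&F_l(u,\omega_l)=\bot.\end{cases}$$
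Conditioned on success, $F_l(u,\omega_l)$ has law $p_l(\cdot|u)$. Hence $\mathbb E\,p_l^\omega=p_l$.

Let $\omega=(\omega_1,\dots,\omega_L)$ have independent components, and put $P^\omega(v|x)=\prod_lp_l^\omega(v_l|x,v_{<l})$. For each $\omega$ and $x$ this is a probability distribution in $v$. By independence,
$$\mathbb E\,P^\omega(v|x)=P(v|x).\tag{1}$$

*Step 2: the good event.* Let $G$ be the event that each $\omega_l$ contains an index equal to one. It does not depend on $x$, and
$$0<\delta:=\Pr(G^c)\le L(1-1/T)^K\le Ne^{-2N}\le2^{-N}.$$
On $G$, no $F_l$ fails on any input. Then $P^\omega(\cdot|x)$ is a point mass at the trajectory $F(x,\omega)$ obtained by applying $F_1,\dots,F_L$ in turn. By Lemma 13, $F$ has cost $(N^{O(1)},O(L\lambda))$.

Small circuits with coins can generate a seed conditioned on $G$, or on $G^c$, exactly. The conditioning affects only the $LK$ indices, which we generate in order. The conditional law of the next index depends only on its position and on two bits: whether the current $\omega_l$ already contains an index one, and whether some completed $\omega_l$ contains none. Draw independent samples from these at most $4LK$ distributions on $[T]$, and let the circuit select the appropriate one at each position.

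*Step 3: the correction.* Let $N'\le N$ be the number of non-input units. Draw independently:

- a seed $\omega^+$ conditioned on $G$;
- a seed $\omega^-$ conditioned on $G^c$;
- a uniform trajectory $\bar v\in\{0,1\}^{N'}$;
- a coin $A$ of bias $2^{N'}\delta\le1$.

Put $u_l=(x,\bar v_{<l})$. Given these choices, draw $Y_l\sim p_l(\cdot|u_l)$ independently for $l\in[L]$. Let $Y'_l=F_l(u_l,\omega^-_l)$ if this is not $\bot$, and $Y'_l=Y_l$ otherwise. Let $\mathcal E$ be the event that $A=1$ and $Y'_l=\bar v_l$ for all $l$. Output $\bar v$ on $\mathcal E$, and $F(x,\omega^+)$ otherwise.

For every trajectory $v$,
$$\Pr(\mathcal E,\ \bar v=v)=2^{N'}\delta\cdot2^{-N'}\,\mathbb E\big[P^\omega(v|x)\,\big|\,G^c\big]=\mathbb E\big[\mathbf 1_{G^c}P^\omega(v|x)\big].\tag{2}$$
Summing over $v$ gives $\Pr(\mathcal E)=\delta$ for every $x$. Since $\mathcal E$ is independent of $\omega^+$,
$$\Pr\big(\mathcal E^c,\ F(x,\omega^+)=v\big)=(1-\delta)\,\mathbb E\big[P^\omega(v|x)\,\big|\,G\big]=\mathbb E\big[\mathbf 1_GP^\omega(v|x)\big].\tag{3}$$
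By (1), the sum of (2) and (3) is $P(v|x)$.

*Step 4: implementation.* Let $\xi$ be the coins that generate $\omega^+,\omega^-,\bar v,A$. Let $f(x,\xi)$ list
$$x,\quad\bar v,\quad A,\quad F(x,\omega^+),\quad\big(F_l(u_l,\omega^-_l)\big)_{l\in[L]},\quad\big(e_l(u_l)\big)_{l\in[L]},$$
where $e_l$ and $\Delta_l$ are given by Lemma 17 for block $l$. This function has the stated cost.

The final circuit draws each $Y_l$ uniformly and approves it with probability $2^{-\Delta_l(u_l,Y_l)}$, using separate coins for each block. It accepts if all blocks are approved. Since $\min\Delta_l<1$, this has probability at least $2^{-N'-L}\ge2^{-2N}$. Conditioned on acceptance, the $Y_l$ are independent with laws $p_l(\cdot|u_l)$. The circuit then computes the output of Step 3. ∎

**Proof of Theorems 3 and 4.** A first machine maps $x$ to $(x,\xi)$ within $\varepsilon/2$, by Lemma 11 with a constant score. Follow it by the $d+1$ machines of Lemma 14, applied with error $\varepsilon/2$ to Proposition 20, retaining only the output units of the cascade. The width is $N^{O(1)}$, independently of $B$, $d$ and $\varepsilon$. The weight is at most $N^{O(1)}2^{O(L\lambda)/d}\log(2d/\varepsilon)$. This proves Theorem 4. Theorem 3 follows by taking $d=1$ and letting $\varepsilon\to0$. ∎

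## Appendix D. Details on the Necessity of the Third Machine

**Proof of Theorem 6.** *The construction.* The first machine appends a uniform $a$ to $x$. For $\tilde p_k$ it also draws $x$ uniformly. The predicate "$\Phi_x(a,a')$ holds for all $a'$" has cost $(k^{O(1)},1)$, with score $1-\Phi_x(a,a')$. Lemma 14 with $d=1$ supplies the other two machines.

*Reduction to one sum.* Let $\pi(x)$ be the approximant's value for $p_k(1|x)$, or for $\tilde p_k(x,1)$ in the third case. If $\exists a\,\forall a'\,\Phi_x(a,a')$, then $\pi(x)\ge4^{-k}/2$. Otherwise $\pi(x)\le8^{-k}$. Deciding which holds is $\Sigma_2^p$-complete, so it suffices to distinguish these two ranges by an oracle algorithm.

In all three cases
$$\pi(x)=\sum_{v\in\{0,1\}^\nu}p(v|x)\,\kappa(x,v),$$
where $p$ is the distribution of a single block. In the third case $p$ does not depend on $x$. In the second and third cases $\kappa$ is the indicator of the required output. In the first case it is the probability that the second machine outputs one.

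*Estimating $\kappa$.* We claim that a polynomial-size circuit computes an integer $i=i(x,v)\in[0,3k]$ with
$$2^{-i}=\Theta\big(\max\{\kappa,8^{-k}\}\big).$$
Only the first case needs an argument. Let the second machine have input $y$ and $m\ge1$ hidden units. Then $\kappa=1/(1+e^{-\Lambda})$, where
$$\Lambda=b+\sum_{j=1}^m\big[\ln(1+e^{t_j+W_j})-\ln(1+e^{t_j})\big],\qquad t=Vy+c.$$
Write $\ln(1+e^t)=\max\{t,0\}+\ln(1+e^{-|t|})$. Apply Lemma 15 to the vector $\theta$ consisting of the parameters and the number $1/(2m)$.

Sign tests express each maximum as an integer combination of the parameters. The term $\ln(1+e^{-|t|})$ is $\frac12$-Lipschitz and is at most $1/(2m)$ for $|t|\ge2m$. Comparing $t$ with the multiples of $1/(2m)$ in $[-2m,2m]$ and using a table therefore gives a multiple of $1/(2m)$ within $1/(2m)$ of this term. Altogether a circuit computes a polynomially bounded integer vector $a$ with $|\Lambda-\theta^\top a|\le1$. Since $\kappa$ is within a factor two of $\min\{1,e^\Lambda\}$, comparing $\theta^\top a$ with $0,-1,\dots,-3k$ proves the claim.

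*Estimating the sum.* Take $\Delta$ and $e$ from Lemma 17, and put
$$Z_0=\sum_v2^{-\Delta}\ge\tfrac12,\qquad Z_1=\sum_v2^{-\Delta}\max\{\kappa,8^{-k}\}\ge\tfrac12\,8^{-k}.$$
Then $\pi(x)\le Z_1/Z_0\le\pi(x)+8^{-k}$. For $j=\min\{\nu+3k,\lfloor\Delta\rfloor\}$ we have
$$2^{-\Delta}\le2^{-j}\le2\cdot2^{-\Delta}+2^{-\nu}8^{-k}.$$
Hence $\sum_v2^{-j}=\Theta(Z_0)$ and $\sum_v2^{-j-i}=\Theta(Z_1)$. After multiplication by $2^{\nu+6k}$, these sums are the cardinalities of
$$\{(v,z):0\le z<2^{\nu+6k-j}\}\quad\text{and}\quad\{(v,z):0\le z<2^{\nu+6k-j-i}\}.$$
Both sets have polynomial-size membership circuits given $x$ and $e(x)$. By Lemmas 13 and 16, an oracle algorithm estimates $Z_1/Z_0$ within a factor $k^{O(1)}$. The two ranges of $Z_1/Z_0$ differ by a factor of at least $2^{k-2}$, so this distinguishes them for large $k$.

Thus $\Sigma_2^p\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$. The relativized form of the theorem of Karp and Lipton (1980) states that this inclusion implies $\mathrm{PH}=\Sigma_3^p$. ∎

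## Appendix E. Details on Compact Representations

By (1) and (3), the law of $F(x,\omega^+)$ is within $\delta\le2^{-N}$ of $P(\cdot|x)$. We use this uncorrected sampler below.

**Proof of Theorem 7.** Given a polynomial-size stack, add idle units until $2^{-N}\le\varepsilon_k$. Round the biases of the coins generating $\omega^+$ to polynomially many digits, at total error at most $\varepsilon_k$. An oracle algorithm can toss these coins and evaluate $F(x,\omega^+)$ by Lemma 13(3).

Conversely, by Lemma 13(4), the output of an oracle algorithm has cost $(k^{O(1)},k^{O(1)})$ as a function of its input and random bits. Append the random bits by Lemma 11 and apply Lemma 14. ∎

If $\mathrm{NP}\subseteq\mathrm{P}/\mathrm{poly}$, then $F$ has an ordinary polynomial-size circuit. Pad the cascade until $2^{-N}\le\varepsilon/2$. Then apply Lemma 14 with $d=1$, $f(x)=x$, and a final circuit that generates $\omega^+$, computes the output from $F$, and always accepts. This proves the remark after Theorem 6.

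**Proof of Theorem 8.** Assume item 1. Since $N=k^{O(1)}$ and $B\ge k$, the function $F$ has cost $(k^{O(1)},O(L\log B))$. For large $k$, its output units equal $f_k(x)$ with probability at least $3/5$. As in Adleman (1978), Hoeffding's inequality and a union bound give $O(k)$ fixed seeds in $G$ whose majority output is correct for all $2^k$ inputs. By Lemma 13(2), $f_k$ has cost $(k^{O(1)},O(L\log B))$. Lemma 13(3) gives item 2.

Assume item 2. By Lemma 13(4) and (2), $f_k$ has cost $(k^{O(1)},O(L\log B))$. Lemma 14 with $d=L-1\ge L/2$ gives item 1. ∎

**Proof of Corollary 9.** Item 1 clearly implies item 2.

Assume item 2. A language in $\mathrm{P}^{\mathrm{NP}}$ has cost $(k^{O(1)},q)$ with $1\le q\le k^{O(1)}$. Lemma 14 with $d=q$ gives stacks of polynomial size and weight that decide it with error $1/6$. Add idle units until the size exceeds the weight, and apply item 2. Theorem 8 with $L=3$ and $B=k$ then gives item 3.

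Assume item 3. Consider the problem of computing a given bit of $g(u,w)$ at the lexicographically first maximizer $w$, from $u$ and a circuit for $(\sigma,g)$. It is in $\mathrm{P}^{\mathrm{NP}}$, and hence can be solved with advice and logarithmically many queries. By Lemma 13(4) and (2), every function of cost $(S,q)$ then has cost $(S^{O(1)},O(\log S))$. Using this for the function in Proposition 20, the proof of Theorem 3 gives item 1. ∎
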